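# How Many Samples Does Optimistic Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic sampling draws $M$ parameter vectors and assigns each item its largest sampled utility. It was introduced for multinomial logit (MNL) contextual bandits, with $M$ of order $\log K$, to avoid a regret bound exponential in the assortment size $K$. We show that the number of samples needed does not depend on $K$. A single Gaussian sample gives $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ worst-case regret, with a leading term free of $K$ and of the curvature constant $\kappa$. Extra samples matter when one decision serves $L$ users and the objective is a monotone function of their revenues. For $M\ge2$, the best regret attainable by any data-driven joint distribution of the samples is then $\widetilde\Theta(L^{1/(M-1)}d^{3/2}\sqrt T)$, provided $d$ is at least logarithmic in $L$, $M$ and $T$. This rate is attained by subtracting from the Gaussian perturbations their average. Independent Gaussian samples instead pay a factor $\exp(\Theta(L2^{-M}))$.

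## 1 Introduction

In the MNL contextual bandit, an agent repeatedly offers up to $K$ of $N$ items, and a user picks one of them or leaves. Utilities are linear in $d$ features. Worst-case analyses of Thompson sampling (TS) require the sampled model to be optimistic reasonably often. Oh and Iyengar [1] secure this by making every item of the optimal assortment optimistic at once. With one sample, that event can have probability exponentially small in $K$. They therefore draw $M=\Theta(\log K)$ samples and take the maximum item by item, and they suggest this device for other combinatorial problems.

Their choice of $M$ comes from a union bound, which shows only that it is sufficient. We ask how the best achievable regret depends on $M$, and how the $M$ samples should be drawn.

To cover both the MNL model and the suggested extensions, we let one decision serve $L$ users. The objective is any monotone Lipschitz function of their expected revenues, such as the average or the minimum. The case $L=1$ is the model of [1]. The case $K=1$ is a logistic semi-bandit with a general monotone reward.

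(a) For one user, one sample suffices for every $K$ (Theorem 1). The optimistic parameters always contain a half-space.

(b) For $L$ users, the independent samples of [1] cost a factor $\exp(\Theta(L2^{-M}))$, up to polynomial factors (Theorem 2).

(c) Centering the same samples reduces this factor to $L^{1/(M-1)}$. If the objective is the average revenue, two centered samples remove the polynomial dependence on $L$ altogether (Theorem 3).

(d) No rule for generating $M$ samples from the observed data improves on $d^{3/2}\sqrt T$ in (a), or on $L^{1/(M-1)}d^{3/2}\sqrt T$ in (c), by more than logarithmic factors (Theorem 4). The samples may be non-Gaussian and arbitrarily dependent.

## 2 Related Work

The regret bound of [1] is $\widetilde{\mathcal O}(d^{3/2}\sqrt T/\kappa)$, where $1/\kappa$ can be of order $K^2$ even for parameters of unit norm. An earlier non-contextual algorithm [2] correlates its samples across items for the same purpose. Optimistic sampling has since been used in combinatorial neural bandits [3], reinforcement learning [4] and matching [5]. Exponential lower bounds for single-sample TS in semi-bandits appear in [6]. We know of no earlier result giving the optimal dependence of regret on $M$.

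Upper confidence bound (UCB) methods for MNL bandits have $\kappa$-free leading terms [7, 8]. Lee and Oh [9] obtain $\widetilde{\mathcal O}(d\sqrt{\sum_t\sigma_t^2})$, where $\sigma_t^2$ is the revenue variance. Among sampling methods, [10] bounds Bayesian regret for joint assortment and pricing. The Feel-Good method [11] is adapted to MNL bandits in [12], with regret polynomial in $K$ and $N$. For a single offered item, [13] proves a variance-sensitive bound for TS after a warm-up, and remarks that recomputing the Hessian removes the warm-up. We recompute the Hessian as well.

Our reduction from regret to optimism follows Agrawal and Goyal [14]. Abeille and Lazaric [15] derive optimism from convexity of the optimal value. The optimal MNL revenue is not convex, but the threshold form of assortment optimization [16] yields a convex function that serves instead. Centering is a form of antithetic sampling [17].

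Hamidi and Bayati [18] show that linear TS needs the variance inflation responsible for the factor $d^{3/2}$. We borrow their idea of aligning the best action with the estimation error. Our lower bound adds two ingredients: decoy items, which neutralize perturbations of any scale or shape, and a geometric argument that produces the exponent $1/(M-1)$.

## 3 Problem Formulation

### 3.1 Notations

We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $\mu(u)=1/(1+e^{-u})$. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide logarithmic factors in $B,L,M,T$ only.

### 3.2 MNL Contextual Bandits with $L$ Users

The items $[N]$ are partitioned into $L$ groups, one per user. Thus an item is a product as shown to a particular user. Let $S^l$ be the part of $S\subseteq[N]$ in group $l$. The feasible family $\mathcal S$ is closed under taking subsets, and $|S^l|\le K$ for all $S\in\mathcal S$. Cardinality constraints and constraints on shared stock are examples.

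In round $t$ the agent sees features $x_{ti}\in\mathbb R^d$ and revenues $r_{ti}\in[0,1]$. These may depend on the past and on the unknown parameter $\theta^*$. The outside option has $x_{t0}=0$, $r_{t0}=0$ and utility $0$. For a utility vector $u$ and $i\in S^l\cup\{0\}$, let
$$p_{li}(S,u)=\frac{e^{u_i}}{1+\sum_{k\in S^l}e^{u_k}},\qquad R_{tl}(S,u)=\sum_{i\in S^l}r_{ti}\,p_{li}(S,u).$$
The agent offers $S_t\in\mathcal S$ and observes every user's choice. The choices are independent, with true utilities $u^*_{ti}=x_{ti}^\top\theta^*$. The objective is
$$R_t(S,u)=F\big(R_{t1}(S,u),\dots,R_{tL}(S,u)\big),$$
where the known function $F:[0,1]^L\to[0,1]$ is nondecreasing and $1$-Lipschitz in the supremum norm. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{S\in\mathcal S}R_t(S,u_t^*)-R_t(S_t,u_t^*)\Big].$$
Let $\sigma_t^2$ be the largest variance of a single user's revenue under $S_t$ and $\theta^*$. Put $\mathcal V_T=\mathbb E\sum_t\sigma_t^2\le T/4$.

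**Definition 1.** An *$M$-sample rule* draws $\theta_t^1,\dots,\theta_t^M\in\mathbb R^d$ in round $t$, sets $\widetilde u_{ti}=\max_jx_{ti}^\top\theta_t^j$, and offers a maximizer of $R_t(\cdot,\widetilde u_t)$. Ties are broken by a fixed order. The joint law of the samples may depend arbitrarily on the problem parameters, on earlier draws, and on the items offered and choices observed so far. It does not depend on features or revenues that have not been offered.

This class contains both algorithms of [1], TS with any prior or approximate posterior, and ensemble and perturbed-history methods. It excludes UCB methods and Feel-Good sampling.

### 3.3 Assumptions

**Assumption 1.** *$\|x_{ti}\|\le1$, and $\|\theta^*\|\le B$ for a known $B\ge1$.*

**Assumption 2.** *For utilities $x_{ti}^\top\theta$ with $\|\theta\|\le2B$, we have $p_{li}\,p_{l0}\ge\kappa>0$ for all $t$, $l$, $S\in\mathcal S$ and $i\in S^l$.*

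Assumption 2 always holds with $\kappa=e^{-2B}(1+Ke^{2B})^{-2}$. Our algorithm does not use $\kappa$.

## 4 Algorithm: Gaussian Sampling

Let $\ell_t(\theta)$ be the negative log-likelihood of all choices before round $t$, including choices of the outside option. Set
$$\Gamma=d\log(1+8BLT)+\log T+1,\qquad\lambda=\Gamma/B^2,\qquad\gamma^2=(3+9B)\Gamma .$$

**Algorithm 1.** The inputs are the sample size $M$ and an inflation factor $A\ge1$. In each round $t$:

1. Compute $\hat\theta_t=\arg\min_\theta\{\ell_t(\theta)+\frac\lambda2\|\theta\|^2\}$ and $H_t=\lambda I+\nabla^2\ell_t(\hat\theta_t)$.
2. Draw $\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,I)$.
3. Put $\zeta_j=\xi_j$ (*independent sampling*) or $\zeta_j=\xi_j-\frac1M\sum_k\xi_k$ (*centered sampling*).
4. Set $\theta_t^j=\hat\theta_t+A\gamma H_t^{-1/2}\zeta_j$ and offer $S_t$ as in Definition 1.

For one user and a cardinality constraint, Step 4 takes polynomial time [16]. In general we assume an optimization oracle. All our upper bounds are stated in terms of
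$$\Psi(A)=A\,d\sqrt{B\,d_N\mathcal V_T}+\frac{A^2B\,d^2d_N}{\kappa},\qquad d_N=\min\{d,\log(2N)\}.$$

### 4.1 Worst-Case Regret with One Sample

**Theorem 1.** *For $L=1$ and every $K$, independent sampling with $M=1$ and $A=1$ has $\mathcal R(T)=\widetilde{\mathcal O}(\Psi(1))$.*

For $B=1$ the leading term is at most $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$. This removes both the extra samples and the factor $1/\kappa$ from the leading term in [1]. When $N$ is polynomial in $T$, it matches the variance-dependent UCB bound of [9] up to logarithmic factors.

The reason is that optimism requires only one linear inequality per user, however many items that user is shown.

**Lemma 1.** *In each round there are an optimal assortment $S^*$ and vectors $g_1,\dots,g_L$, not depending on the samples, with the following properties. Write $z_l=R_{tl}(S^*,u_t^*)$.*

*(i) $r_{ti}\ge z_l$ for every $i\in S^{*l}$.*

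*(ii) If $g_l^\top(\theta_t^j-\theta^*)\ge0$ for some $j$, then $R_{tl}(S^*,\widetilde u_t)\ge z_l$.*

*Proof.* Drop the index $t$. Clearing the denominator gives
$$R_l(S,u)\ge z\iff\sum_{i\in S^l}(r_i-z)e^{u_i}\ge z,\tag{1}$$
and likewise with strict inequalities. Take any optimal assortment and replace each user's part by its subset of highest true revenue. The result $S^*$ is feasible and optimal. An item with $r_i<z_l$ could be removed with a strict gain, by (1). This proves (i).

By (i), the function $\phi_l(\theta)=\sum_{i\in S^{*l}}(r_i-z_l)e^{x_i^\top\theta}$ is convex, and $\phi_l(\theta^*)=z_l$. Put $g_l=\nabla\phi_l(\theta^*)$. Under the hypothesis of (ii),
$$\sum_{i\in S^{*l}}(r_i-z_l)e^{\widetilde u_i}\ge\phi_l(\theta^j)\ge z_l+g_l^\top(\theta^j-\theta^*)\ge z_l .$$
Now apply (1). ∎

The lemma does not involve the sampling covariance. It therefore also gives a constant probability of optimism for Algorithm 2 of [1] run with $M=1$.

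## 5 Worst-Case Regret with Several Users

With $L$ users there are $L$ half-spaces, and it suffices that each contains a sample. How likely this is depends strongly on how the samples are coupled.

### 5.1 Independent Sampling

**Theorem 2.** *Let $M\ge2$.*

*(a) Independent sampling with $A=\sqrt M$ has $\mathcal R(T)\le\exp(CL2^{-M})\,\widetilde{\mathcal O}(\Psi(\sqrt M))$.*

*(b) There is an instance with $K=B=1$, $d=L$ and $F=\min$ on which independent sampling, with any positive inflation and regularization, has $\mathcal R(T)\ge T/(10\sqrt L)$ whenever $2T\le\exp(L2^{-M})$.*

Each additional sample halves the exponent. Polynomial dependence on $d$ and $L$ begins at $M=\log_2L-\log_2\log L-\mathcal O(1)$. A union bound over the users gives nothing for $M\le\log_2L$, whereas (a) gives $\sqrt T$ regret from $M=2$ onward.

### 5.2 Centered Sampling

Centered perturbations sum to zero, so in every direction at least one is nonnegative. The only remaining failure is that all of them are close to zero.

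**Lemma 2.** *Let $Z_1,\dots,Z_M$ be independent standard normal variables with average $\bar Z$, where $M\ge2$. Then $\mathbb P(\max_jZ_j-\bar Z\le y)\le(2y)^{M-1}$ for all $y>0$.*

**Theorem 3.** *Let $M\ge2$. Centered sampling with $A=4(2n)^{1/(M-1)}$ has*
$$\mathcal R(T)=\widetilde{\mathcal O}\big(\Psi(n^{1/(M-1)})\big)$$
*in each of the following cases:*

*(a) $F$ is arbitrary and $n=L$;*

*(b) $F$ is a weighted average and $n=2e^{6B}$.*

With $M=3$, centering replaces a factor $e^{\Theta(L)}$ by $\sqrt L$. With $M=2$, it adds a bonus of the form $|x_{ti}^\top\xi|$ to each estimated utility, for a single Gaussian vector $\xi$. By (b), when $B=1$ this gives the rate of Theorem 1 for the average revenue of any number of users.

## 6 Lower Bound for All Sampling Rules

**Theorem 4.** *Let $s^2=5\log(24LMT)$ and $d\ge Cs^2$. Take $K=B=1$ and $F=\min$. For every $M$-sample rule the following hold.*

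*(a) Some instance has $\mathcal R(T)\ge c\min\{T,\ d^{3/2}\sqrt T/s\}$.*

*(b) If $A\ge1$ and $L\ge1+20(2A)^{M-1}\log(12T)$, then some instance has*
$$\mathcal R(T)\ge\frac cs\min\{T,\ A\,d^{3/2}\sqrt T\}.$$

By (a), the worst-case rate in Theorem 1 cannot be improved beyond logarithmic factors by any polynomial number of samples. For $M=1$, the hypothesis of (b) does not restrict $A$. Hence every single-sample rule has nearly linear regret once $L$ is of order $\log T$. For $M\ge2$ the upper and lower bounds meet.

**Corollary 1.** *Let $K=B=1$, $M\ge2$ and $d\ge Cs^2$. The smallest worst-case regret of an $M$-sample rule is*
$$\widetilde\Theta\Big(\min\big\{T,\ L^{1/(M-1)}d^{3/2}\sqrt T\big\}\Big).$$

*Proof.* Here $\kappa$ is a constant, and $\min\{T,A^2d^3\}\le Ad^{3/2}\sqrt T$. The upper bound therefore follows from Theorem 3(a). For the lower bound, put
$$A=\frac12\Big(\frac{L-1}{20\log(12T)}\Big)^{1/(M-1)}.$$
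If $A\ge1$, use Theorem 4(b). Otherwise $L^{1/(M-1)}\le C\log(12T)$, and Theorem 4(a) suffices. ∎

The exponent has a geometric source. Decoy items attract the rule whenever its samples are large, so the best product can be selected only when their spread is limited. Since $M$ points span only $M-1$ directions, a random user sees them as nearly equal with probability about $A^{-(M-1)}$. That user can then be underestimated by all $M$ samples together.

## 7 Discussions

The obstacle identified in [1] exists, but it is governed by the number of users tied to one decision. Substitution among the items shown to one user creates no such obstacle. Where several samples are needed, centering them is optimal up to logarithmic factors.

Theorem 4 uses adaptively chosen features and a number of items exponential in $d$. Our upper bounds allow both. The lower bounds in $L$ use the minimum as the objective, and Theorem 3(b) shows that the factor $L^{1/(M-1)}$ does not persist for averages at fixed $B$. We have not determined the optimal rate for $d$ much smaller than $\log(LMT)$, or the best single-sample rate for averages with $L>1$. We have not optimized constants or run experiments.

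# Appendices

## A Regularized Maximum Likelihood Estimation

This appendix uses standard self-concordance and likelihood-ratio arguments [19, 20].

Suppose a user's utilities, including that of the outside option, change by amounts lying in an interval of length $h$. Each choice probability then changes by a factor in $[e^{-h},e^h]$. Since $\operatorname{Var}f=\min_a\mathbb E(f-a)^2$,
$$\text{the variance of any function of the choice changes by a factor in }[e^{-h},e^h].\tag{2}$$
Each user contributes to $\nabla^2\ell_t$ the covariance of the chosen feature,
$$\tfrac12\sum_{i,k\in S^l\cup\{0\}}p_{li}p_{lk}(x_i-x_k)(x_i-x_k)^\top\succeq\sum_{i\in S^l}p_{li}p_{l0}\,x_ix_i^\top.\tag{3}$$

**Lemma 3.** *For each $t\le T$, the event $\mathcal E_t=\{\|\hat\theta_t\|\le2B,\ \|\hat\theta_t-\theta^*\|_{H_t}\le\gamma\}$ has probability at least $1-1/T$.*

*Proof.* For fixed $\theta$, the likelihood ratio $\exp(\ell_t(\theta^*)-\ell_t(\theta))$ has mean one. The ball of radius $2B$ has a $1/(2LT)$-net of size at most $(1+8BLT)^d$, and $\ell_t$ is $2LT$-Lipschitz. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\ell_t(\theta^*)-\ell_t(\theta)\le\Gamma$ throughout this ball. Assume this.

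Let $f=\ell_t+\frac\lambda2\|\cdot\|^2$. On the boundary of the ball, $f(\theta)-f(\theta^*)\ge-\Gamma+\frac32\lambda B^2>0$. By convexity $\hat\theta_t$ lies inside the ball, so $f(\theta^*)-f(\hat\theta_t)\le\frac32\Gamma$.

Now $\|\hat\theta_t-\theta^*\|\le3B$. Taylor's formula at $\hat\theta_t$ and (2) give
$$f(\theta^*)-f(\hat\theta_t)\ge\|\theta^*-\hat\theta_t\|_{H_t}^2\int_0^1(1-v)e^{-6Bv}\,dv\ge\frac{\|\theta^*-\hat\theta_t\|_{H_t}^2}{2+6B}.$$
Combining the two bounds proves the claim. ∎

## B From Optimism to Regret

Let $\mathbb P_t$ and $\mathbb E_t$ condition on everything preceding the samples of round $t$. Call the round *optimistic* if $R_t(S_t,\widetilde u_t)\ge\max_SR_t(S,u_t^*)$.

**Lemma 4.** *Run either version of Algorithm 1. Suppose that on $\mathcal E_t$ round $t$ is optimistic with $\mathbb P_t$-probability at least $p$. Put*
$$\omega=\min\Big\{\sqrt d,\sqrt{2\log(N(N+1))}\Big\}+\sqrt{2\log(2MT/p)},\qquad\beta=\gamma(1+A\omega).$$
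*Then*
$$\mathcal R(T)\le2+\frac5p\Big(9\beta\sqrt{\Gamma\mathcal V_T}+\frac{16\beta^2\Gamma}\kappa\Big).$$
*In particular, $\mathcal R(T)=p^{-2}\,\widetilde{\mathcal O}(\Psi(A))$.*

*Proof.* **Step 1: concentration.** Let $\mathcal C_t$ be the set of utility vectors $u_t^*+\delta$, with $\delta_0=0$, such that
$$|\delta_i-\delta_k|\le\beta\|x_{ti}-x_{tk}\|_{H_t^{-1}}\quad\text{for all }i,k\in\{0,\dots,N\}.$$
For $\delta=\widetilde u_t-u_t^*$ we have $|\delta_i-\delta_k|\le\max_j|(x_{ti}-x_{tk})^\top(\theta_t^j-\theta^*)|$. Each $\zeta_j$ is a mean-zero Gaussian with covariance at most $I$. Apply Gaussian tail bounds either to the $M$ norms $\|\zeta_j\|$ or to the projections for all pairs $i,k$. This shows that $\mathbb P_t(\widetilde u_t\notin\mathcal C_t)\le p/(2T)$ on $\mathcal E_t$.

**Step 2: reduction to widths.** Let $\Delta_t(S)$ be the true suboptimality of $S$, and let
$$w_t(S)=\sup_{u\in\mathcal C_t}|R_t(S,u)-R_t(S,u_t^*)|\le1.$$
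Let $\bar S$ minimize $w_t$ over the nonempty collection $\{S:\Delta_t(S)\le w_t(S)\}$. If $\widetilde u_t\in\mathcal C_t$, then $R_t(\bar S,\widetilde u_t)\le R_t(S_t,\widetilde u_t)$ gives
$$\Delta_t(S_t)\le\Delta_t(\bar S)+w_t(\bar S)+w_t(S_t)\le2w_t(\bar S)+w_t(S_t).$$
If the round is also optimistic, then $\Delta_t(S_t)\le w_t(S_t)$, so $w_t(S_t)\ge w_t(\bar S)$. On $\mathcal E_t$ this has probability at least $p/2$, and hence $w_t(\bar S)\le\frac2p\mathbb E_tw_t(S_t)$. Summing over $t$ and using Lemma 3,
$$\mathcal R(T)\le2+\frac5p\,\mathbb E\sum_t\mathbb 1(\mathcal E_t)\,w_t(S_t).\tag{4}$$

**Step 3: poorly explored rounds.** Let $V_t=\lambda I+\kappa\sum_{t'<t}\sum_{i\in S_{t'}}x_{t'i}x_{t'i}^\top$. By (3), $H_t\succeq V_t$ on $\mathcal E_t$. Call round $t$ *settled* if $\|x_{ti}\|_{V_t^{-1}}\le1/(2\beta)$ for all $i\in S_t$.

Since $\kappa|S^l|\le1$, each increment of $V_t$ has trace at most $L$. Therefore
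$$\log\det(V_{T+1}/\lambda)\le d\log\big(1+LT/(d\lambda)\big)\le2\Gamma.\tag{5}$$
An unsettled round increases this log-determinant by at least $\log(1+\kappa/(4\beta^2))\ge\kappa/(8\beta^2)$. So at most $16\beta^2\Gamma/\kappa$ rounds are unsettled.

**Step 4: settled rounds.** Let $\Sigma_{tl}$ be the true covariance of the feature chosen by user $l$ from $S_t$. Put $\Sigma_t=\sum_l\Sigma_{tl}$ and $W_t=\lambda I+\sum_{t'<t\text{ settled}}\Sigma_{t'}$.

Work on $\mathcal E_t$. For settled $t'<t$ and $i\in S_{t'}$,
$$|x_{t'i}^\top(\hat\theta_t-\theta^*)|\le\gamma\|x_{t'i}\|_{V_{t'}^{-1}}\le\tfrac12.$$
Thus $H_t\succeq W_t/e$ by (2).

Suppose $t$ is settled and $u_t^*+\delta\in\mathcal C_t$. Then $|\delta_i|\le1/2$ on $S_t$. The pairwise formula for a variance shows that the true variance of $\delta$ at user $l$'s choice is at most $\beta^2\operatorname{tr}(H_t^{-1}\Sigma_{tl})$. This trace is at most $1$, because the round is settled.

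The derivative of $R_{tl}$ along the segment from $u_t^*$ to $u_t^*+\delta$ is the covariance of the revenue and $\delta$. By Cauchy–Schwarz and (2), its absolute value is at most $e\sigma_t\beta\operatorname{tr}(H_t^{-1}\Sigma_{tl})^{1/2}$. Since $F$ is Lipschitz,
$$w_t(S_t)^2\le e^3\beta^2\sigma_t^2\min\{1,\operatorname{tr}(W_t^{-1}\Sigma_t)\}\le2e^3\beta^2\sigma_t^2\log\frac{\det W_{t+1}}{\det W_t}.$$
The bound (5) also holds for $W_{T+1}$. By Cauchy–Schwarz and Jensen's inequality, the settled rounds contribute at most $2e^{3/2}\beta\sqrt{\Gamma\mathcal V_T}\le9\beta\sqrt{\Gamma\mathcal V_T}$ to the expectation in (4). ∎

## C Proofs of Theorems 1–3

For the upper bounds, fix a round, work on $\mathcal E_t$, and drop the index $t$. By Lemma 1 and the monotonicity of $F$, the round is optimistic if
$$\text{for every }l\text{ there is a }j\text{ with }g_l^\top(\theta^j-\theta^*)\ge0.\tag{6}$$
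Users with $g_l=0$ satisfy this automatically, so we ignore them.

### C.1 Proof of Theorem 1

We have $g_1^\top(\theta^1-\theta^*)\ge\gamma\|g_1\|_{H^{-1}}(Z-1)$ for a standard normal $Z$. Apply Lemma 4 with $p=\mathbb P(Z\ge1)>0.15$. ∎

### C.2 Proof of Theorem 2

(a) Put $h_l=H^{-1/2}g_l$. Let $E\subset(\mathbb R^d)^M$ be the set of $(\xi_1,\dots,\xi_M)$ such that each $l$ has some $j$ with $h_l^\top\xi_j\ge0$. Let $P_0$ be the standard Gaussian law.

Expose the first $M-2$ vectors, and let $U$ be the set of users not yet satisfied. Then $\mathbb E|U|\le4L2^{-M}$. The sign patterns of $(h_l^\top\xi_{M-1})_{l\in U}$ and $(-h_l^\top\xi_M)_{l\in U}$ are independent and identically distributed on $2^{|U|}$ values. They therefore agree with probability at least $2^{-|U|}$. When they agree, every user in $U$ is satisfied by one of the last two vectors. Jensen's inequality gives
$$P_0(E)\ge2^{-4L2^{-M}}.$$

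Condition (6) says that $(\xi_j+\nu)_{j\le M}\in E$, where $\nu=H^{1/2}(\hat\theta-\theta^*)/(\gamma\sqrt M)$. Let $P_\nu$ be the shifted law. Since $M\|\nu\|^2\le1$, Cauchy–Schwarz gives
$$P_0(E)^2\le P_\nu(E)\,\mathbb E_\nu\big[(dP_0/dP_\nu)^2\big]\le e\,P_\nu(E).$$
Apply Lemma 4 with $p=e^{-1}2^{-8L2^{-M}}$.

(b) There are two products, and a feasible assortment shows one of them to some of the users. All revenues are $1$. For user $l$, the first product has the $l$th coordinate vector as its feature, and the second has feature $0$. Let $\theta^*=(1,\dots,1)/\sqrt L$. The first product is better by $\mu(L^{-1/2})-\frac12\ge1/(5\sqrt L)$.

Until the first product is offered, $\hat\theta=0$ and $H=\lambda I$. In such a round it is offered only if each coordinate is nonnegative in some sample. This has probability $(1-2^{-M})^L\le1/(2T)$. So with probability at least $1/2$ it is never offered. ∎

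### C.3 Proof of Lemma 2

The vector $(Z_j-\bar Z)_j$ is standard Gaussian on the hyperplane of vectors with sum zero. The part of this hyperplane with all coordinates at most $y$ is a simplex of volume $\sqrt M(My)^{M-1}/(M-1)!$. The density is at most $(2\pi)^{-(M-1)/2}$, and $M^M/M!\le e^M/\sqrt{2\pi M}$. The probability is thus at most $(e/\sqrt{2\pi})^My^{M-1}\le(2y)^{M-1}$. ∎

### C.4 Proof of Theorem 3

(a) We have $\max_jg_l^\top(\theta^j-\theta^*)\ge\gamma\|g_l\|_{H^{-1}}(AY_l-1)$, where $Y_l$ is distributed as $\max_jZ_j-\bar Z$. By Lemma 2, user $l$ violates (6) with probability at most $(2/A)^{M-1}\le1/(2L)$. Apply Lemma 4 with $p=1/2$.

(b) Let $q_l$ be the weights of the average. Put $b_i=|x_i^\top(\hat\theta-\theta^*)|\le\min\{3B,\gamma\|x_i\|_{H^{-1}}\}$. As in (a),
$$\widetilde u_i-u_i^*\ge b_i(AY_i-1),$$
where $Y_i\ge0$ has the law in Lemma 2. Call item $i$ *bad* if $AY_i<2$, and *good* otherwise. An item is bad with probability at most $(4/A)^{M-1}=e^{-6B}/4$. Set $\delta_i=-b_i$ for bad items and $\delta_i=b_i$ for good items. Then $\widetilde u\ge u^*+\delta$ coordinatewise.

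By (1), some subset of $S^{*l}$ has revenue at least $z$ exactly when $\sum_{i\in S^{*l}}(r_i-z)_+e^{u_i}\ge z$. So the revenue of the best subset is nondecreasing in $u$, and
$$\max_SR(S,\widetilde u)\ge R(S^*,u^*+\delta).$$
Writing $p_{li}$ for the true choice probabilities in $S^*$,
$$R_l(S^*,u^*+\delta)-z_l=\frac{\sum_{i\in S^{*l}}(r_i-z_l)p_{li}(e^{\delta_i}-1)}{p_{l0}+\sum_{i\in S^{*l}}p_{li}e^{\delta_i}}.$$
The denominator lies in $[e^{-3B},e^{3B}]$. For $i\in S^{*l}$, let $a_i=q_l(r_i-z_l)p_{li}(e^{b_i}-1)$, which is nonnegative by Lemma 1(i). Using $1-e^{-b}\le e^b-1$,
$$R(S^*,u^*+\delta)-R(S^*,u^*)\ge e^{-3B}\sum_{i\text{ good}}a_i-e^{3B}\sum_{i\text{ bad}}a_i.$$
By Markov's inequality, with probability at least $1/2$ the bad items carry at most a fraction $e^{-6B}/2$ of $\sum_ia_i$. The right side is then nonnegative. Apply Lemma 4 with $p=1/2$. ∎

## D Proof of Theorem 4: Lower Bound

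We use two published results.

- **Brascamp–Lieb inequality [21].** A density proportional to $e^{-U}$ with $\nabla^2U\succeq I/\tau^2$ has covariance at most $\tau^2I$.
- **Gaussian correlation inequality [22].** The standard Gaussian measure of an intersection of origin-symmetric closed convex sets is at least the product of their measures.

### D.1 The Decoys

Each product consists of $L$ items, one per user. A feasible assortment is a subset of one product. Since $F=\min$, proper subsets have value zero and are never selected.

Fix $\rho\in(0,1]$, chosen below, and a $\frac12$-net of the unit sphere. For each net point $v$ there is a *decoy* product. It has feature $\rho v$ and revenue $\frac12$ for user 1. For every other user it has feature $0$ and revenue $1$. Its value is therefore $\frac12\mu(u)$, where $u$ is its utility for user 1. With $D_t=\max_j\|\theta_t^j\|$,
$$\text{the best sampled value of a decoy is at least }\tfrac12\mu(\rho D_t/2).\tag{7}$$

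There is one more product, the *target*, labeled so that it loses ties to the decoys. Draw $\theta^*\sim\mathcal N(0,\tau^2I)$, where
$$\tau\sqrt d=\min\Big\{\frac12,\ \frac d{\rho\sqrt T}\Big\}.\tag{8}$$

First run the rule with the target excluded from the maximization. In this *auxiliary run*, let $m_t$ be the posterior mean of $\theta^*$ given the data before round $t$, and let $\varepsilon_t=\theta^*-m_t$. By Definition 1, conditioning also on the rule's draws through round $t$ leaves this posterior unchanged.

**Lemma 5.** *Condition on these data and draws. For any orthogonal projection $P$ that they determine, and any $\eta\in(0,1)$,*
$$\mathbb P\Big(\|P\varepsilon_t\|^2>\tau^2\big(2\operatorname{rank}P+4\log\tfrac1\eta\big)\Big)\le\eta,\qquad\mathbb P\big(\|\varepsilon_t\|<\tau\sqrt d/6\big)\le e^{-d}.$$

*Proof.* Let $v_{t'}$ be the net points offered so far. The posterior density is proportional to $e^{-U}$, with
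$$I/\tau^2\preceq\nabla^2U\preceq I/\tau^2+\frac{\rho^2}4\sum_{t'<t}v_{t'}v_{t'}^\top.$$
The lower bound also holds for every exponential tilt of the posterior. By Brascamp–Lieb, the cumulant generating function has Hessian at most $\tau^2I$. Hence $\mathbb Ee^{w^\top\varepsilon_t}\le e^{\tau^2\|w\|^2/2}$. Averaging over $w\sim\mathcal N(0,P/(2\tau^2))$ gives
$$\mathbb E\exp\big(\|P\varepsilon_t\|^2/(4\tau^2)\big)\le2^{\operatorname{rank}P/2}.$$
Markov's inequality proves the first claim.

Next expand $U$ around its minimizer and use the upper bound on the Hessian. This bounds the posterior density by $(2\pi\tau^2)^{-d/2}e^{\tau^2\rho^2T/8}$, and $\tau^2\rho^2T\le d$ by (8). A ball of radius $\tau\sqrt d/6$ has volume at most $(2\pi e\tau^2/36)^{d/2}$. Its probability is therefore at most $(e^{5/8}/6)^d\le e^{-d}$. ∎

Since $d\ge Cs^2$, Lemma 5 shows that with probability at least $5/6$,
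$$\tau\sqrt d/6\le\|\varepsilon_t\|\le2\tau\sqrt d\quad\text{for all }t\le T.\tag{9}$$
As $\varepsilon_1=\theta^*$, this event implies $\|\theta^*\|\le2\tau\sqrt d\le1$ and $\|m_t\|\le4\tau\sqrt d$.

In the real run, the adversary builds the target from $\theta^*$ and $m_t$, without seeing the current samples. Couple the two runs so that they agree until the target is first offered. In each part below we find an event of probability at least $2/3$ on which (9) holds, the target is never offered, and every round has a specified gap. Regret in each round is nonnegative. Averaging over $\theta^*$ therefore yields a fixed $\theta^*$ of norm at most $1$ whose regret is at least $\frac23T$ times that gap.

### D.2 Proof of Part (a)

Take $\rho=12s/\sqrt d$. The target is identical to a decoy, except that its feature for user 1 is $x=\varepsilon_t/\|\varepsilon_t\|$.

Apply Lemma 5 to projections of rank one, with $\eta=1/(24MT)$. With probability at least $11/12$, we have $|\varepsilon_t^\top w|\le\tau s\|w\|$ for all $t$ and all $w\in\{m_t,\theta_t^1,\dots,\theta_t^M\}$. Together with (9), this gives $|x^\top w|\le\rho\|w\|/2$ for these $w$. The target's sampled utility is then at most $\rho D_t/2$. By (7), it is never offered.

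Its true utility is
$$x^\top\theta^*=\|\varepsilon_t\|+x^\top m_t\ge\tau\sqrt d/6-24s\tau.$$
A decoy's true utility is at most $\rho\|\theta^*\|\le24s\tau$. These utilities lie in $[-1,1]$ and $d\ge Cs^2$, so the gap in value is at least $c\tau\sqrt d$. Now use (8). ∎

### D.3 Proof of Part (b)

Take
$$\rho=\frac1{3A\sqrt d},\qquad b=\frac{\tau\sqrt d}{432s},\qquad z=\tfrac12\mu(b/4).$$
For user 1, the target has feature $0$ and revenue $2z$. For each user $l\ge2$, draw a fresh $\xi_{tl}\sim\mathcal N(0,I)$ and put
$$Z_{tl}=\xi_{tl}+\frac{\varepsilon_t}{\tau s}.$$
The target's feature for this user is $x_{tl}=Z_{tl}/\|Z_{tl}\|$, and its revenue is $\min\{1,z/\mu(x_{tl}^\top\theta^*)\}$.

**Step 1: the gap.** On (9), the cap on revenue is inactive because $z<\mu(-1)$. Every user then yields expected revenue exactly $z$ from the target. A decoy has true utility at most $\rho\|\theta^*\|\le2\tau/3\le b/8$, since $d\ge Cs^2$. The gap is therefore at least $cb$. By (8), $bT$ has the order claimed in the theorem. It remains to show that the target is unlikely ever to be offered.

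**Step 2: two ways for the target to lose.** User 1 caps the target's sampled value at $z$. By (7), the target loses if $D_t>b/(2\rho)$.

Say that user $l\ge2$ *rejects* if $x_{tl}^\top(\theta_t^j-\theta^*)\le-b$ for all $j$. We have $(\log\mu)'\ge1/4$ on $(-\infty,1]$, and $4z\le e^{b/8}$. So on (9) a rejecting user has sampled revenue at most $ze^{-b/4}<1/4$. By (7), one rejection also makes the target lose.

**Step 3: the samples miss most of the error.** Let $P_t$ project onto the span of the vectors $\theta_t^j-m_t$. Its rank is at most $M$, and the hypothesis on $L$ gives $M\le\log_2L$. By Lemma 5, with probability at least $11/12$,
$$\|P_t\varepsilon_t\|\le\tau s\quad\text{for all }t\le T.\tag{10}$$
Condition on $\theta^*$ and the whole auxiliary run, and assume (9) and (10). The vectors $\xi_{tl}$ remain independent standard Gaussians.

Fix a round with $D_t\le b/(2\rho)$ and a user $l\ge2$, and drop these indices. Write
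$$\varepsilon^\perp=\varepsilon-P\varepsilon,\qquad\nu=\frac{P\varepsilon}{\tau s},\qquad Y=\xi+\nu,\qquad a=3\sqrt d\,b=\frac{\tau d}{144s}.$$
Then $Z=Y+\varepsilon^\perp/(\tau s)$ and $\|\nu\|\le1$. Also $\|\varepsilon^\perp\|^2\ge\tau^2(d/36-s^2)\ge\tau^2d/72$. Since $\varepsilon^\perp$ is orthogonal to every $\theta^j-m$,
$$Z^\top(\theta^j-\theta^*)=Y^\top(\theta^j-\theta^*)-\frac{\|\varepsilon^\perp\|^2}{\tau s}\le Y^\top(\theta^1-\theta^*)+Y^\top(\theta^j-\theta^1)-2a.\tag{11}$$

**Step 4: the probability of rejection.** Consider the symmetric convex set
$$\mathcal K=\big\{y:\ \|y\|\le2\sqrt d,\ \ |\nu^\top y|\le1,\ \ |y^\top(\theta^j-\theta^1)|\le a\text{ for }j=2,\dots,M\big\}.$$
Suppose $Y\in\mathcal K$ and $Y^\top(\theta^1-\theta^*)\le0$. Then (11) is at most $-a$ for every $j$, and $\|Z\|\le2\sqrt d+2\sqrt d/s\le3\sqrt d$. So the user rejects.

The first two constraints defining $\mathcal K$ have standard Gaussian measure at least $3/4$ and $2/3$. Since $\|\theta^j-\theta^1\|\le b/\rho=Aa$, each of the other $M-1$ constraints has measure at least $1/(2A)$. By the correlation inequality, $\mathcal K$ has measure at least $\frac12(2A)^{-(M-1)}$.

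By symmetry, the half-space condition retains at least half of this measure. On $\mathcal K$, the density of $Y\sim\mathcal N(\nu,I)$ is at least $e^{-3/2}$ times the standard density. Each user therefore rejects with probability at least
$$\tfrac14e^{-3/2}(2A)^{-(M-1)}\ge\tfrac1{20}(2A)^{-(M-1)}.$$

These events are independent across the $L-1$ users. By the hypothesis on $L$, the probability that none rejects is at most $1/(12T)$. A union bound over the rounds, together with (9) and (10), shows that the target is never offered on an event of probability at least $1-\frac16-\frac1{12}-\frac1{12}=\frac23$. ∎
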